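# Verifying Diffusion Auctions Over Unbounded Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers in a diffusion auction pay buyers to bring their friends into the market. Galimullin, Mittelmann, and Perrussel proved that model checking is PSPACE-complete for a logic of such auctions whose coalition modalities look one round ahead. We replace these modalities with those of ATL\*, so that coalitions have perfect-recall strategies and arbitrary linear-time goals. We consider finite mechanisms whose allocation, payment, and utility functions are computable in polynomial space.

First, the PSPACE bound extends to the whole new logic when sellers' budgets and incentives are written in unary. Second, for binary numbers it extends to a fragment that is strictly more expressive than the one-step logic, and that is the whole logic when there is one seller. Third, with binary numbers and at least two sellers, model checking is EXPTIME-complete for next, until, and release goals, already for one fixed formula, and EXPSPACE-complete for the whole logic. These two lower bounds hold for first-price auctions in which a single budget is the only number above 1.

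## Introduction

A seller who knows few potential buyers can gain by rewarding them for spreading word of the sale. *Diffusion auctions* turn this observation into a mechanism on a social network (Li et al. 2017; Zhao et al. 2018). With several sellers, diffusion becomes a game. A valuable bidder may be many referrals away, each referral costs money, and a rival may outbid the seller for any of them.

Galimullin, Mittelmann, and Perrussel (2026), henceforth GMP, introduced logics for verifying these games. Their strategic logic $\mathcal{SL}^n$ has modalities in the style of *Coalition Logic* (Pauly 2002), and their Theorem 5 shows that its model-checking problem is PSPACE-complete. Each modality covers one round, so a formula sees only a bounded number of referrals. It cannot say that a seller can *eventually* reach a bidder, or *always* stay ahead of a rival. GMP treat an unbounded horizon only for a reachability goal shared by all sellers.

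The standard language for long-term abilities is *Alternating-time Temporal Logic*, ATL, and its extension ATL\* (Alur, Henzinger, and Kupferman 2002). However, model checking ATL\* is 2EXPTIME-complete even on explicit game structures, and a mechanism generates an exponentially large structure. In this paper, we determine how far the PSPACE bound extends towards ATL\*.

**Contribution.** We define $\mathcal{SL}^n_*$, the ATL\* extension of $\mathcal{SL}^n$, and two of its fragments. In $\mathcal{SL}^n_{\mathrm{atl}}$, goals are next, until, and release formulas. In $\mathcal{SL}^n_{\mathrm{coop}}$, the grand and the empty coalition have arbitrary goals, and other coalitions have one-step goals. Both fragments are strictly more expressive than $\mathcal{SL}^n$. For finite mechanisms with polynomial-space rules, model checking is complete for the following classes.

| Logic | Unary budgets and incentives, or $n=1$ | Binary numbers, $n\ge2$ |
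|---|---|---|
| $\mathcal{SL}^n$ (GMP) | PSPACE | PSPACE |
| $\mathcal{SL}^n_{\mathrm{coop}}$ | PSPACE | PSPACE |
| $\mathcal{SL}^n_{\mathrm{atl}}$ | PSPACE | EXPTIME |
| $\mathcal{SL}^n_*$ | PSPACE | EXPSPACE |

The second row strengthens GMP's theorem with no additional assumption. The upper bounds of the last row for unary and for binary numbers come from one algorithm, whose space grows linearly with the number of payments that the sellers can afford. For $n\ge 2$, one fixed formula of $\mathcal{SL}^n_{\mathrm{atl}}$ is already PSPACE-hard in unary and EXPTIME-hard in binary. In contrast, a fixed formula of $\mathcal{SL}^n$ can be checked in polynomial time when the rules run in polynomial time.

## Diffusion Auctions as Concurrent Games

We recall GMP's model and describe the game that it generates.

**Definition 1.** A *market network* is a tuple $(Agt,F,Bdg,V,I,N)$, where

- $Agt=B\cup S$ consists of a finite non-empty set $B$ of buyers and a disjoint set $S=\{s_1,\dots,s_n\}$ of sellers;
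- $F$ is a symmetric irreflexive friendship relation in which no two sellers are friends;
- $Bdg(a)$ is the budget of agent $a$, $V(b)\le Bdg(b)$ is the valuation of buyer $b$, and $I(b,s)$ is the incentive that seller $s$ offers to $b$, all of them non-negative rationals;
- $N$ maps names onto agents, with $N(\sigma_i)=s_i$ for the seller names $\mathsf S=\{\sigma_1,\dots,\sigma_n\}$.

A *diffusion auction mechanism* (DAM) $M$ adds *rules* $P$, $Pay$, and $U$ that compute allocations, payments, and utilities from the market network.

Throughout, the rules are given by fixed polynomial-space algorithms with outputs of polynomial length. An input lists at least one name for each agent, as well as all names used in the formula, and $|M|$ is the length of the encoding of $M$. A DAM is *unary* if the numerators and denominators of sellers' budgets and of incentives are written in unary. Otherwise numbers are binary.

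Our examples and new lower bounds use GMP's first-price rules, called SMF. We need only two facts about them. The allocation depends only on the valuations, the sellers' friends, and a fixed tie-breaking order. If all valuations are 0, then every agent's utility equals her budget.

**Definition 2.** In a round, each seller $s$ either *skips* or *approaches* a buyer $b\in F(s)$ with $I(b,s)\le Bdg(s)$. Among the sellers who approach $b$, the one with the highest incentive *succeeds*, with ties going to the lowest index. A successful seller $s$ transfers $I(b,s)$ to $b$ and becomes a friend of all buyers in $F(b)$. Unsuccessful sellers pay nothing.

This is GMP's update. The maximum is taken over the sellers who actually approach $b$, as in the explanation following their Definition 4 and in their Example 3. As in their semantics, a seller may pay the same buyer repeatedly.

A *configuration* is a mechanism reachable from $M$ by rounds. A *play* is an infinite sequence of configurations, each obtained from its predecessor by a round. A *history* is a non-empty finite prefix of a play. A *move* $u$ of a coalition $\mathsf C\subseteq\mathsf S$ at $c$ gives each member an available action. The set $\mathrm{Succ}(c,u)$ contains the configurations that can result when the other sellers choose their actions.

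**Example 1.** Let $s_1$ and $s_2$ have the buyer $b$ as their only friend, and let $b$ have one further friend, a buyer named $\gamma$. All incentives are 1, and the sellers' budgets are $k$ and 1. By approaching $b$, seller $s_1$ can keep $\gamma$ out of the auction of $s_2$ for $k$ rounds. Losing costs $s_2$ nothing, so if she keeps approaching $b$, she reaches $\gamma$ by round $k+1$. Notice that $k$ may be exponential in $|M|$.

## Long-Run Properties of Diffusion Auctions

Let $\iota_s$ be the least positive incentive offered by $s$. The *height* of $M$ is
$$h(M)=n|B|+\sum_{s}\lfloor Bdg(s)/\iota_s\rfloor,$$
where the sum ranges over the sellers that have a positive incentive. The height is polynomial in $|M|$ for unary DAMs, and at most exponential in general.

**Lemma 1.** *Configurations have descriptions of size polynomial in $|M|$. In every play, at most $h(M)$ rounds change the configuration.*

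*Proof.* Only seller–buyer links and budgets change. Each budget lies between 0 and the total initial budget, and is a multiple of $1/q$, where $q$ is the product of the denominators in $M$. This gives the first claim.

A round that changes the configuration creates a link or contains a positive payment. Links never disappear, so at most $n|B|$ are created. Sellers never receive money, so $s$ makes at most $\lfloor Bdg(s)/\iota_s\rfloor$ positive payments. ∎

GMP's *strategy existence problem* asks whether some finite sequence of rounds makes a given formula without coalition modalities true at the sellers. Their NP algorithm guesses the sequence, whose length they bound by the budgets. With binary numbers this length can be exponential: consider a budget of $2^m$, an incentive of 1, and the goal of raising a buyer's utility by $2^m$. The bound itself remains true, by an argument given in the Technical Appendix.

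**Proposition 1.** *For polynomial-time rules, strategy existence is in NP also when numbers are binary.*

## Reasoning About Long-Term Strategies

**Definition 3.** The state formulas $\varphi$ and path formulas $\psi$ of $\mathcal{SL}^n_*$ are given by
$$\varphi::=\alpha\mid \textstyle\sum_i z_it_i\ge z\mid\heartsuit\gamma\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\overline\sigma:\overline\beta]\varphi\mid\langle\!\langle\mathsf C\rangle\!\rangle\psi,$$
$$\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi.$$
Here $\alpha$ is a name, $\gamma$ is a name or the symbol $\bullet$ for the current agent, $z_i$ and $z$ are binary integers, each $t_i$ is a utility term $ut_\gamma$, and $\mathsf C\subseteq\mathsf S$. The list $\overline\sigma:\overline\beta$ assigns to each seller a buyer's name or a skip.

We use the usual abbreviations, including $\Diamond$, $\mathsf F$, and $\mathsf G$, and write $[\![\mathsf C]\!]\psi$ for $\neg\langle\!\langle\mathsf C\rangle\!\rangle\neg\psi$.

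**Definition 4.** State formulas are evaluated at a configuration $c$ and an agent $a$. The clauses inherited from GMP are as follows.

- The name $\alpha$ holds if $N(\alpha)=a$.
- An inequality is evaluated on the utilities in $c$, and $\heartsuit\gamma$ holds if $\gamma$ is allocated an item in $c$.
- $\Box\varphi$ holds if $\varphi$ holds in $c$ at all friends of $a$.
- $[\overline\sigma:\overline\beta]\varphi$ holds if some listed action is unavailable, or $\varphi$ holds at $a$ after the listed round.

A *strategy* of $\mathsf C$ maps each history to a move of $\mathsf C$ at its last configuration. Its *outcomes* from $c$ are the plays $c_0c_1\dots$ with $c_0=c$ in which each $c_{i+1}$ can result from the move prescribed at $c_0\dots c_i$. We put
$$c,a\models\langle\!\langle\mathsf C\rangle\!\rangle\psi\quad\text{iff}\quad\text{for some strategy of $\mathsf C$, all outcomes from $c$ satisfy $\psi$ at $a$.}$$
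Path formulas have their usual linear-time meaning, with the agent $a$ kept fixed.

GMP's one-step modality $\langle\![\mathsf C]\!\rangle\varphi$ says that $\mathsf C$ has an available move such that $\varphi$ holds after every available reply. This is $\langle\!\langle\mathsf C\rangle\!\rangle\mathsf X\varphi$. We therefore obtain three fragments by restricting the subformulas $\langle\!\langle\mathsf C\rangle\!\rangle\psi$, where $\varphi$ and $\varphi'$ stand for state formulas:

- in $\mathcal{SL}^n$, the goal $\psi$ has the form $\mathsf X\varphi$;
- in $\mathcal{SL}^n_{\mathrm{coop}}$, the goal has the form $\mathsf X\varphi$ unless $\mathsf C\in\{\emptyset,\mathsf S\}$;
- in $\mathcal{SL}^n_{\mathrm{atl}}$, the goal has the form $\mathsf X\varphi$, $\varphi\,\mathsf U\,\varphi'$, or $\neg(\varphi\,\mathsf U\,\varphi')$, the last being the *release* form.

**Example 2.** In Example 1, both $\langle\!\langle\sigma_1\rangle\!\rangle\mathsf X^k\neg\Diamond\gamma$ and $\langle\!\langle\sigma_2\rangle\!\rangle\mathsf F\Diamond\gamma$ hold at $s_2$. By Lemma 1 every play stabilises, so $\langle\!\langle\sigma_1\rangle\!\rangle\mathsf{FG}(ut_{\sigma_1}>ut_{\sigma_2})$ says that the first seller can guarantee to finish ahead of the second. The formula $\langle\!\langle\sigma_1\rangle\!\rangle(\mathsf G(ut_{\sigma_1}\ge2)\wedge\mathsf F\heartsuit\gamma)$ asks for one strategy that meets both a safety and a reachability requirement.

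### Expressivity and Model Checking

The new modalities add expressive power, as we prove in the Technical Appendix.

**Theorem 1.** *For every $n\ge1$, no formula of $\mathcal{SL}^n$ is equivalent to $\langle\!\langle\mathsf S\rangle\!\rangle\mathsf F\Diamond\gamma$ over finite SMF mechanisms, where $\gamma$ is a buyer's name. Hence $\mathcal{SL}^n_{\mathrm{coop}}$ and $\mathcal{SL}^n_{\mathrm{atl}}$ are strictly more expressive than $\mathcal{SL}^n$.*

We turn to the main upper bound. Lemma 1 limits the number of changes in a play, but not the waiting time between them. Waiting matters, since goals can count rounds with $\mathsf X$, and the opponents may control when a wait ends. We show that only the first few rounds of each wait need to be explored.

Fix a formula $\langle\!\langle\mathsf C\rangle\!\rangle\psi$ and an agent $a$. View $\psi$ as a linear-time formula whose atoms are its maximal state subformulas, evaluated at $a$. It can then be interpreted on any infinite word of configurations. Let $K$ be one more than its nesting depth of $\mathsf X$. The next lemma is a case of the stuttering principle of Kučera and Strejček (2005).

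**Lemma 2.** *If a linear-time formula has $\mathsf X$-depth at most $d$ and $k\ge d+1$, then it has the same truth value on $w=\rho\,c^k\tau$ and $w'=\rho\,c^{k+1}\tau$, for all finite words $\rho$ and infinite words $\tau$.*

*Proof.* We use induction on the formula. The words have the same first letter, which settles atoms, and Boolean cases are immediate. For $\mathsf X$, delete the first letter of both words. This shortens $\rho$, or lowers $k$ by one if $\rho$ is empty, and the induction hypothesis applies with $d-1$.

For $\psi_1\mathsf U\psi_2$, the suffixes of $w$ and $w'$ at any position $i\le|\rho|$ agree on $\psi_1$ and $\psi_2$ by the induction hypothesis. For $i>|\rho|$, the suffix of $w'$ at $i$ equals the suffix of $w$ at $i-1$. So the sequence of pairs of truth values along $w'$ is that along $w$ with one entry duplicated. This does not affect until. ∎

Call a history $\rho$ with last configuration $c$ *winning* if $\mathsf C$ has a strategy such that $\rho\,c_1c_2\dots$ satisfies $\psi$ for all its outcomes $c\,c_1c_2\dots$ from $c$. Separating the first move from the rest of the strategy gives
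$$\rho\text{ is winning}\iff\exists u\ \forall c'\in\mathrm{Succ}(c,u):\ \rho c'\text{ is winning}.\tag{1}$$

**Lemma 3.** *Suppose that $\rho$ ends in $c^K$. Then $\rho$ is winning iff $\mathsf C$ has a move $u$ at $c$ such that*

1. *$\rho c'$ is winning for every $c'\in\mathrm{Succ}(c,u)\setminus\{c\}$, and*
2. *if $c\in\mathrm{Succ}(c,u)$, then $\rho c^\omega$ satisfies $\psi$.*

*Proof.* By Lemma 2, for every $i\ge0$ and every successor $c'$ of $c$,
$$\rho\,c^ic'\text{ is winning}\iff\rho c'\text{ is winning}.\tag{2}$$

Suppose that $u$ exists. Let $\mathsf C$ play $u$ as long as the configuration remains $c$. If it remains $c$ forever, then $\psi$ holds by condition 2. Otherwise the play reaches a history $\rho c^ic'$ with $c'\ne c$. This history is winning by condition 1 and (2), and $\mathsf C$ switches to a strategy that witnesses this.

Conversely, let $f$ witness that $\rho$ is winning, and put $u_i=f(c^{i+1})$. Suppose that $c\notin\mathrm{Succ}(c,u_i)$ for some $i$, and take the least such $i$. Then $c^{i+1}$ is a prefix of an outcome of $f$, so $\rho c^ic'$ is winning for all $c'\in\mathrm{Succ}(c,u_i)$. By (2), the move $u_i$ satisfies condition 1, and condition 2 is vacuous. If there is no such $i$, then $c^\omega$ is an outcome of $f$. Hence $\rho c^\omega$ satisfies $\psi$, and $u_0$ meets both conditions. ∎

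**Theorem 2.** *For finite DAMs with polynomial-space rules, $M,a\models\varphi$ can be decided for $\varphi\in\mathcal{SL}^n_*$ in space $h(M)\cdot\mathrm{poly}(|M|+|\varphi|)$. In particular, model checking $\mathcal{SL}^n_*$ on unary DAMs is PSPACE-complete for every $n\ge1$.*

*Proof.* We evaluate state formulas recursively. Atoms are evaluated by running the rules. Boolean connectives, $\Box$, and updates follow their semantic clauses, reusing space between calls. To evaluate $\langle\!\langle\mathsf C\rangle\!\rangle\psi$ at a configuration and an agent $a$, we call Algorithm 1 on the history consisting of that configuration alone.

**Algorithm 1** Deciding whether a history is winning

```
 1: procedure WIN(ρ)
 2:   c := last configuration of ρ
 3:   for each move u of C at c do
 4:     good := true
 5:     for each c' in Succ(c,u) do
 6:       if c' = c and ρ ends in c^K then
 7:         good := good and EVAL(ρ c^ω)
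 8:       else
 9:         good := good and WIN(ρ c')
10:     if good then return true
11:   return false
```

The procedure EVAL decides whether $\rho c^\omega$ satisfies $\psi$. On the suffix $c^\omega$, the formula $\mathsf X\psi_1$ has the value of $\psi_1$, and $\psi_1\mathsf U\psi_2$ has the value of $\psi_2$. From there, EVAL computes the values of all subformulas backwards along $\rho$, using
$$\psi_1\mathsf U\psi_2\equiv\psi_2\vee(\psi_1\wedge\mathsf X(\psi_1\mathsf U\psi_2)).$$
It obtains the values of maximal state subformulas by recursive calls to the model checker.

No argument of WIN contains more than $K$ consecutive copies of a configuration. By Lemma 1, its length is thus at most $K(h(M)+1)$, so the recursion terminates. Correctness follows by induction on the recursion, from Lemma 3 if $\rho$ ends in $c^K$ and from (1) otherwise.

Each level of WIN stores one configuration, one action per seller, and a flag. Hence one coalition modality needs $h(M)\cdot\mathrm{poly}(|M|+|\varphi|)$ space, plus the space of one call on a proper state subformula. At most $|\varphi|$ such calls are nested, and their space requirements add up. This proves the bound.

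PSPACE-hardness is inherited from GMP's Theorem 5. Their reduction from quantified Boolean formulas (read with the guard of the first quantifier outermost) uses one seller, zero incentives, and arbitrary budgets, so its output can be taken to be unary. Further sellers can be added without friends. ∎

For the cooperative fragment, the height plays no role.

**Theorem 3.** *For finite DAMs with polynomial-space rules and binary numbers, model checking $\mathcal{SL}^n_{\mathrm{coop}}$ is PSPACE-complete for every $n\ge1$. In particular, so is model checking $\mathcal{SL}^1_*$.*

*Proof.* Hardness follows from $\mathcal{SL}^n\subseteq\mathcal{SL}^n_{\mathrm{coop}}$. For membership, we again recurse on state formulas. One-step modalities are evaluated by enumerating actions. The formula $\langle\!\langle\mathsf S\rangle\!\rangle\psi$ holds iff some play satisfies $\psi$, and $\langle\!\langle\emptyset\rangle\!\rangle\psi$ holds iff no play satisfies $\neg\psi$. It remains to decide whether some play satisfies a given path formula.

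Every linear-time formula has an equivalent Büchi automaton whose states have polynomial size, and whose initial states, accepting states, and transitions can be recognised in polynomial time (Vardi and Wolper 1994). Take its product with the graph of configurations. By Lemma 1, vertices of the product have polynomial size. An edge can be tested by enumerating the sellers' actions and evaluating proper state subformulas.

A suitable play exists iff some reachable accepting vertex lies on a cycle. The algorithm of Savitch (1970) decides this in polynomial space, plus the space of one recursive call. Summing over at most $|\varphi|$ nested calls gives a polynomial bound. Finally, for $n=1$ the only coalitions are $\emptyset$ and $\mathsf S$. ∎

The last two theorems show that competition and large budgets together raise the complexity. Call a DAM *plain* if it has SMF rules, all valuations are 0, all incentives are 1, and all budgets except that of $s_1$ are 0 or 1.

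**Theorem 4.** *Let $n\ge2$. For finite DAMs with polynomial-space rules and binary numbers, model checking $\mathcal{SL}^n_{\mathrm{atl}}$ is EXPTIME-complete. Moreover, there is a fixed formula $\Phi\in\mathcal{SL}^n_{\mathrm{atl}}$ whose model-checking problem on plain DAMs is PSPACE-complete in unary and EXPTIME-complete in binary.*

*Proof.* The unary upper bound is given by Theorem 2. For the binary one, construct all configurations, rounds, and values of atoms in exponential time. Then, for each state subformula and each agent, compute the set of configurations where it holds, as in ATL.

Specifically, let $\mathrm{Pre}(Y)$ contain those $c$ for which $\mathrm{Succ}(c,u)\subseteq Y$ for some move $u$ of $\mathsf C$. This operator handles $\mathsf X$. Suppose that $\varphi_1$ and $\varphi_2$ define the sets $A_1$ and $A_2$. The goal $\varphi_1\mathsf U\varphi_2$ is handled by the least fixed point of $Y\mapsto A_2\cup(A_1\cap\mathrm{Pre}(Y))$. Its negation is handled by the greatest fixed point of $Y\mapsto\overline{A_2}\cap(\overline{A_1}\cup\mathrm{Pre}(Y))$. All of this takes exponential time. Hardness is proved in the Technical Appendix. ∎

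**Theorem 5.** *Let $n\ge2$. For finite DAMs with polynomial-space rules and binary numbers, model checking $\mathcal{SL}^n_*$ is EXPSPACE-complete. Hardness holds for a family of plain DAMs that differ only in the budget of $s_1$.*

Membership follows from Theorem 2, and hardness is proved in the Technical Appendix. Both reductions build on Example 1. A seller with one unit of money can repeatedly threaten to spend it, and thereby dictate exponentially many choices of a wealthy rival.

## Related Work

**Logics with changing models.** Besides GMP, the closest work concerns games in dynamic epistemic logic. Reachability games with public announcements are PSPACE-complete because a model can shrink only polynomially often (Maubert, Pinchinat, and Schwarzentruber 2019). Maubert et al. (2020) extend this to round-robin games with a class of temporal goals without $\mathsf X$. Theorem 2 follows the same idea of bounding the number of effective changes, and handles concurrent rounds, $\mathsf X$, and nested coalition modalities. Stuttering has also been used for linear-time model checking of structures whose only cycles are self-loops (Kuhtz and Finkbeiner 2011). Catta, Galimullin, and Mittelmann (2026) prove PSPACE-completeness for logics of strategic edge deletion and of edge addition, with next, until, and release goals.

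**Succinct and resource-bounded games.** On reactive modules, model checking is PSPACE-complete for Coalition Logic and EXPTIME-complete for ATL (van der Hoek, Lomuscio, and Wooldridge 2006). He et al. (2026) study succinct systems with imperfect information, and Della Monica, Napoli, and Parente (2013) prove EXPTIME-completeness for a priced resource-bounded ATL. These formalisms let the modeller specify control states or guarded transitions. A DAM has a fixed update rule, under which links only appear and money flows only from sellers to buyers, so our reductions must construct the control themselves. They borrow the state equation of Petri nets (Murata 1989), games on Boolean formulas (Stockmeyer and Chandra 1979), and the use of binary addresses in temporal-logic lower bounds (Vardi and Stockmeyer 1985).

## Conclusion

We have extended the PSPACE bound for verifying diffusion auctions from one-step abilities to all of ATL\*, provided that budgets and incentives are unary or there is one seller. With binary numbers and several sellers, the bound survives for cooperative long-term goals. Competitive goals raise the complexity to EXPTIME for next, until, and release, and to EXPSPACE in general.

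The exponential lower bounds rely on paying the same buyer many times. It would be interesting to find economically natural classes of goals for which such payments can be summarised, as they are in Proposition 1. Strategic buyers and imperfect information are not covered by our results.

## Technical Appendix

### Strategy Existence and Expressivity

**Proposition 1.** *For polynomial-time rules, strategy existence is in NP also when numbers are binary.*

*Proof.* For each seller $s$, guess a list of distinct buyers $b_1,\dots,b_r$ with binary multiplicities $k_i\ge1$, where $k_i=1$ if $I(b_i,s)=0$. Check that each $b_i$ is initially a friend of $s$ or of an earlier buyer in the list, and that $\sum_i k_iI(b_i,s)\le Bdg(s)$.

Links between buyers never change. Hence every sequence of rounds yields such lists, by recording successful approaches in order of first occurrence, and the lists determine its final configuration. Conversely, any lists that pass the check are realised when the sellers act one at a time. We compute the final configuration and evaluate the goal in polynomial time, using GMP's Theorem 1. ∎

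**Theorem 1.** *For every $n\ge1$, no formula of $\mathcal{SL}^n$ is equivalent to $\langle\!\langle\mathsf S\rangle\!\rangle\mathsf F\Diamond\gamma$ over finite SMF mechanisms.*

*Proof.* Let $\varphi\in\mathcal{SL}^n$ have modal depth $d$, counting all three kinds of modality, and put $\ell=d+2$. Arrange buyers $b_1,\dots,b_\ell$ in a path, let $\gamma$ name $b_\ell$, and set all numbers to 0. In $M_r$, seller $s_1$ has the friends $b_1,\dots,b_r$, and the other sellers have none. Obtain $M'_r$ by deleting the link between $b_{\ell-1}$ and $b_\ell$. Write $b_0$ for $s_1$.

We show by induction on formulas that $M_r,b_i$ and $M'_r,b_i$ agree on formulas of depth at most $e$, whenever $r\ge1$ and $\max(r,i)+e\le\ell-1$. Atoms agree because names, numbers, and sellers' friends coincide. For a modality we have $e\ge1$, so $\max(r,i)\le\ell-2$. Then $b_i$ has the same friends in both mechanisms, all of index at most $\max(r,i)+1$. Moreover, the same rounds are available, and each leads to $M_{r'}$ and $M'_{r'}$ for the same $r'\in\{r,r+1\}$. The induction hypothesis applies in each case.

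Thus $\varphi$ does not distinguish $M_1,s_1$ from $M'_1,s_1$. However, $s_1$ can become a friend of $b_\ell$ only in the former. ∎

### A Control Gadget

We use the equalities PSPACE = APTIME, EXPTIME = APSPACE, and EXPSPACE = AEXPTIME of Chandra, Kozen, and Stockmeyer (1981). In the reductions, we use the same symbol for a buyer and her name, and we refer to $s_1$ as *he* and to $s_2$ as *she*.

Let $\Gamma$ be a directed graph without self-loops. It has an initial vertex $v_0$ and a vertex $\mathit{ask}$ with exactly two outgoing edges, $e_0$ and $e_1$. We build a plain DAM as follows.

- The buyers are the edges of $\Gamma$, an *objection* buyer $o$, and possibly some *data buyers*.
- The edges and $o$ have budget 0 and no friends among buyers.
- Seller $s_1$ is a friend of every buyer.
- Seller $s_2$ has budget 1 and the friends $e_0,e_1$.
- Any further sellers have budget 0 and no friends, so they always skip.

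No round changes the friendship relation, utilities equal budgets, and every approach by $s_1$ succeeds. For each vertex $v$, define the integer-valued expression
$$\mathit{tok}_v=[v=v_0]+\sum_{e\text{ enters }v}ut_e-\sum_{e\text{ leaves }v}ut_e,$$
where $[v=v_0]$ is the constant 1 or 0. These expressions always sum to 1. Put
$$\mathit{fair}:=(ut_{\sigma_2}=1)\wedge(ut_o=0)\wedge\bigwedge_v(\mathit{tok}_v\ge0),$$
$$\mathit{foul}:=(ut_o=1)\wedge(\mathit{tok}_{\mathit{ask}}<0).$$
In a fair configuration, exactly one vertex $v$ has $\mathit{tok}_v=1$, and we say that the *token* is at $v$. Inside formulas, $v$ abbreviates $\mathit{tok}_v=1$. The initial configuration is fair and does not satisfy $\mathit{foul}$.

**Lemma 4.** *Let a round lead from a fair configuration with the token at $v$ to a configuration $c'$.*

1. *The configuration $c'$ is fair iff both of the following hold: $s_1$ skips, approaches a data buyer, or approaches an edge leaving $v$; and $s_2$ skips or approaches the same buyer as $s_1$. In that case, the token moves along the edge approached by $s_1$ if there is one, and otherwise stays at $v$.*
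2. *The configuration $c'$ satisfies $\mathit{foul}$ iff $s_1$ approaches $o$, $s_2$ does not skip, and $v\ne\mathit{ask}$.*

*Proof.* Seller $s_2$ keeps her budget iff she skips or loses a tie to $s_1$, and then only $s_1$ can pay. Paying $o$ violates fairness. Paying an edge $(v',v'')$ lowers $\mathit{tok}_{v'}$ and raises $\mathit{tok}_{v''}$ by one, which preserves non-negativity iff $v'=v$. This proves the first claim.

For the second, $ut_o$ becomes 1 iff $s_1$ approaches $o$. In that case, $\mathit{tok}_{\mathit{ask}}$ is unchanged if $s_2$ skips and drops by one otherwise. Its previous value was 1 if $v=\mathit{ask}$, and 0 otherwise. ∎

To establish $[\![\sigma_2]\!]\psi$, we must find, for each strategy of $s_2$, one outcome satisfying $\psi$. When constructing this outcome, we may choose the action of $s_1$ knowing the action of $s_2$ in the same round. We say that $s_1$ *follows a plan* if he acts as follows until $\mathit{foul}$ holds.

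- At $\mathit{ask}$, he approaches the edge that $s_2$ approaches, or $e_0$ if she skips.
- Elsewhere, he approaches $o$ if $s_2$ does not skip. Otherwise he takes the next action of the plan, which is a skip, a payment to a data buyer, or a move of the token.

Suppose that his budget exceeds the cost of the plan, including the payments at $\mathit{ask}$, by at least one. By Lemma 4, either the plan is carried out through fair configurations, or such an execution is interrupted by a configuration satisfying $\mathit{foul}$.

### Hardness for a Fixed Formula

A *formula game* consists of a vector $p^0\in\{0,1\}^m$ with $m\ge1$, and CNFs $R_0(x,y)$, $R_1(x,y)$, and $Z(x)$, where $x$ and $y$ are blocks of $m$ variables. Define
$$W_0=\{p:Z(p)\},\qquad W_{t+1}=W_t\cup\{p:\forall j\in\{0,1\}\ \exists p'\in W_t\ R_j(p,p')\},$$
and let $W=\bigcup_tW_t$.

**Lemma 5.** *For each language in EXPTIME, one can compute from an input, in polynomial time, a formula game and a binary number $T$ such that $p^0\in W_T$ for positive inputs and $p^0\notin W$ for negative inputs. For languages in PSPACE, $T$ can be taken polynomial in the input length.*

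*Proof.* Take an alternating polynomial-space machine for the language that halts within $T$ steps on every branch. Here $T$ is exponential or polynomial, respectively. We may assume that each non-halting machine configuration has two successors, numbered 0 and 1.

A vector consists of the code of a machine configuration and auxiliary bits. The vector $p^0$ codes the initial configuration, and $Z$ tests one bit that indicates acceptance. The formula $R_j$ says that $x$ codes a non-halting configuration, and that $y$ codes its $j$-th successor if it is universal, or either successor if it is existential. This condition is computed by a polynomial-size circuit on the two codes. We express it in CNF by storing the gate values in the auxiliary bits of $y$. The auxiliary bits of $x$ are unconstrained.

By induction on $t$, a vector coding a machine configuration belongs to $W_t$ iff that configuration has an accepting computation tree of height at most $t$. ∎

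**Theorem 4 (lower bounds).** *For $n\ge2$, there is a fixed $\Phi\in\mathcal{SL}^n_{\mathrm{atl}}$ whose model-checking problem on plain DAMs is PSPACE-hard in unary and EXPTIME-hard in binary.*

*Proof.* Take a formula game and a number $T$ from Lemma 5, and let $\mathit{Eq}(x,y)$ be a CNF for $x=y$. We use the gadget with $v_0=\mathit{ask}$ and the six-vertex graph with edges
$$\mathit{ask}\xrightarrow{\,e_j\,}\mathit{write}_j\to\mathit{test}_j\to\mathit{copy}\to\mathit{ask}\qquad(j=0,1).$$
The budget of $s_1$ is $T(4m+6)+1$.

*Data buyers.* For $r\in\{x,y\}$, the *$r$-bank* consists of a *clock* $\kappa_r$ and one buyer for each of the $2m$ literals over the block $r$. Each literal is a friend of its clock and of the complementary literal. For each $R\in\{R_0,R_1,\mathit{Eq},Z\}$, there is a *hub* $\delta_R$ and one buyer per clause of $R$. A clause is a friend of its hub and of its literals. There are no other links between data buyers.

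The *offset* of a literal is its budget minus that of its clock. A bank *stores* $p$ if the literals true under $p$ have offset 1 and the others have offset 0. Initially, clocks, hubs, and clauses have budget 0, and both banks store $p^0$. We use two observations.

**(A)** Seller $s_1$ can replace a stored vector by any other vector with $2m+1$ payments. He pays the $m$ false literals, then the clock, and then the $m$ literals that should become true.

**(B)** If a bank stores vectors in two consecutive configurations, then these vectors are equal. Indeed, only $s_1$ can pay data buyers, so the bank receives at most one unit in a round. Paying a literal changes the sum of the offsets in its complementary pair from 1 to 2, and paying the clock changes this sum to $-1$. Hence the bank received nothing.

*The formula.* Write $\Diamond'\varphi$ for $\Diamond(\neg\sigma_1\wedge\varphi)$, $\Box'$ for its dual, and $@_\alpha\varphi$ for $\Diamond(\alpha\wedge\varphi)$. For $k\in\{0,1\}$, define
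$$\begin{aligned}
\mathit{off}^k_r&:=\Diamond\kappa_r\wedge(ut_\bullet-ut_{\kappa_r}=k),\\
\mathit{st}_r&:=@_{\kappa_r}\Box'\big((\mathit{off}^0_r\wedge\Diamond'\mathit{off}^1_r)\vee(\mathit{off}^1_r\wedge\Diamond'\mathit{off}^0_r)\big),\\
\mathit{sat}_R&:=@_{\delta_R}\Box'\Diamond'(\mathit{off}^1_x\vee\mathit{off}^1_y).
\end{aligned}$$
A buyer satisfies $\Diamond\kappa_r$ iff she is a literal of the $r$-bank. Therefore $\mathit{st}_r$ holds at $s_1$ iff the $r$-bank stores a vector. When both banks store vectors, $\mathit{sat}_R$ holds at $s_1$ iff these vectors satisfy $R$. Let
$$\begin{aligned}
\mathit{ok}:=\mathit{fair}&\wedge(\mathit{ask}\to\mathit{st}_x\wedge\mathit{st}_y\wedge\mathit{sat}_{\mathit{Eq}})\wedge(\mathit{copy}\to\mathit{st}_y)\\
&\wedge\bigwedge_{j=0,1}\big((\mathit{write}_j\to\mathit{st}_x)\wedge(\mathit{test}_j\to\mathit{st}_x\wedge\mathit{st}_y\wedge\mathit{sat}_{R_j})\big),
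\end{aligned}$$
$$\Phi:=[\![\sigma_2]\!]\Big(\mathit{ok}\ \mathsf U\ \big(\mathit{foul}\vee(\mathit{ok}\wedge\mathit{ask}\wedge\mathit{sat}_Z)\big)\Big).$$
The formula $\Phi$ is independent of the game, since the hub names are four fixed symbols. We evaluate it at $s_1$.

*Suppose that $p^0\in W_T$.* Fix any strategy of $s_2$, and let $s_1$ follow this plan. At $\mathit{ask}$, both banks store some $p\in W_t$, with $t$ least. If $t=0$, the target of the until is reached. Otherwise the token moves to some $\mathit{write}_j$, and $s_1$ selects $p'\in W_{t-1}$ with $R_j(p,p')$. He writes $p'$ to the $y$-bank by (A), and moves the token to $\mathit{test}_j$ and then to $\mathit{copy}$. He then writes $p'$ to the $x$-bank and returns to $\mathit{ask}$.

This cycle costs $4m+6$, and all its configurations satisfy $\mathit{ok}$. At most $T$ cycles are needed, and any interruption yields $\mathit{foul}$. So $\Phi$ holds.

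*Suppose that $p^0\notin W$.* The sets $W_t$ increase. Hence for each $p\notin W$ there is a bit $j(p)$ such that no $p'\in W$ satisfies $R_{j(p)}(p,p')$. Let $s_2$ approach $e_{j(p)}$ whenever $\mathit{ok}\wedge\mathit{ask}$ holds and the $x$-bank stores some $p\notin W$. Otherwise she skips.

Consider a prefix of an outcome in which all configurations satisfy $\mathit{ok}$. We claim that throughout this prefix:

- at $\mathit{ask}$, the $x$-bank stores some $p\notin W$;
- at $\mathit{write}_j$, the $x$-bank stores some $p\notin W$ with $j=j(p)$;
- at $\mathit{test}_j$ and $\mathit{copy}$, the $y$-bank stores a vector outside $W$.

This holds initially. From $\mathit{ask}$, Lemma 4(1) forces the token to $\mathit{write}_{j(p)}$, and the banks are unchanged. In a round from $\mathit{write}_j$, the $x$-bank stores a vector both before and after, so it keeps $p$ by (B). If the token enters $\mathit{test}_j$, then $\mathit{sat}_{R_j}$ forces the vector in the $y$-bank to be outside $W$. In a round from $\mathit{test}_j$ or $\mathit{copy}$, the $y$-bank keeps its vector by (B). If the token enters $\mathit{ask}$, then $\mathit{sat}_{\mathit{Eq}}$ forces the $x$-bank to store the same vector. This proves the claim.

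Since $W_0\subseteq W$, no such prefix reaches $\mathit{ask}\wedge\mathit{sat}_Z$. Moreover, $s_2$ skips whenever the token is not at $\mathit{ask}$, so by Lemma 4(2) no such prefix is followed by $\mathit{foul}$. Every outcome thus violates the until, and $\Phi$ fails.

The construction takes polynomial time. If $T$ is polynomial, the budget of $s_1$ can be written in unary. Lemma 5 now gives both lower bounds. ∎

### Hardness for the Full Logic

An *address game* is given by a Boolean formula $\theta(q^1,u^1,\dots,q^k,u^k)$, where each $q^r$ is a block of $m\ge1$ variables and each $u^r$ is one variable. Players $\exists$ and $\forall$ alternately choose bits $w_0,\dots,w_{2^m-1}$, with $\exists$ choosing those of even index. Then $\forall$ chooses addresses $q^1,\dots,q^k\in\{0,1\}^m$. Player $\exists$ wins iff $\theta(q^1,w_{q^1},\dots,q^k,w_{q^k})$ is true. The following is a standard tableau argument.

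**Lemma 6.** *Deciding whether $\exists$ has a winning strategy in an address game is EXPSPACE-hard.*

*Proof.* Take a one-tape alternating exponential-time machine and an input. We may assume that existential and universal steps alternate, starting with an existential one, that each step is a binary choice, and that halting configurations repeat. Choose a power of two $H$, exponential in the input length, such that every branch halts by step $H-1$ and stays strictly inside $H$ tape cells.

The choices $w_0,\dots,w_{H-1}$ determine an $H\times H$ computation tableau. Encode each cell by $g$ bits, where $g$ is a constant power of two, and let $2^m=4gH^2$. Store bit $r$ of cell $i$ in row $t$ at the address
$$2gH^2+2\big((tH+i)g+r\big).$$
These addresses belong to $\exists$ and come after all the machine's choices.

The stored tableau is correct and accepting iff the following local conditions hold.

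- Each cell of row 0 has its initial content, and boundary cells are blank.
- Each remaining cell $(t+1,i)$ follows from the cells $(t,i-1)$, $(t,i)$, $(t,i+1)$ and the choice $w_t$.
- No cell contains a rejecting state.

Each condition inspects at most $k=4g+1$ bits. Let $\theta$ say that whenever the first addresses chosen by $\forall$ list the bits of a condition, these bits satisfy it. The numbers $t,i,r$ are fields of an address, and equality, successor, and comparison with constants have polynomial-size Boolean formulas. So $\theta$ is computable in polynomial time. Player $\exists$ wins iff she can force the choices to produce an accepting computation, that is, iff the machine accepts. ∎

**Theorem 5 (lower bound).** *For $n\ge2$ and binary numbers, model checking $\mathcal{SL}^n_*$ is EXPSPACE-hard on a family of plain DAMs that differ only in the budget of $s_1$.*

*Proof.* We use the gadget without data buyers. The vertices are $\mathit{blk}$, $\mathit{own}$, $\mathit{ask}$, $\mathit{qry}$, $\mathit{end}$, $\mathbf0$, and $\mathbf1$, with $v_0=\mathit{blk}$. The edges leaving $\mathit{ask}$ are $e_0=(\mathit{ask},\mathbf0)$ and $e_1=(\mathit{ask},\mathbf1)$. Every other vertex has an edge to each vertex except itself. Given an address game, put $L=2m+3$, and give $s_1$ the budget $2^mL+2km+2$.

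*Encoding.* Let $p$ be an address with bits $p_1,\dots,p_m$, least significant first. Its *block* is the word of length $L$
$$\mathit{blk}\ \ \mathit{own}\ p_1\ \cdots\ \mathit{own}\ p_m\ \ v_p\ w_p,$$
where the marker $v_p$ is $\mathit{own}$ for even $p$ and $\mathit{ask}$ for odd $p$. An *intended word* consists of the blocks for $p=0,\dots,2^m-1$, followed by
$$\mathit{qry}\ \ \mathit{ask}\ q_1\ \cdots\ \mathit{ask}\ q_{km}\ \ \mathit{end}^\omega,$$
where $q_1\dots q_{km}$ concatenates the $k$ addresses. Intended words correspond to plays of the address game, and the bits chosen by $\forall$ are exactly those following $\mathit{ask}$. The token can trace any intended word with $2^mL+2km+1$ payments, after which it rests at $\mathit{end}$.

*The formula.* Put $a_i:=\mathsf X^{2i}\mathbf1$, $\mathit{bit}:=\mathbf0\vee\mathbf1$, and $\mathit{last}:=\bigwedge_{i=1}^m a_i$. With $\oplus$ for exclusive or, define
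$$\begin{aligned}
\mathit{body}:={}&\bigwedge_{i=1}^m(\mathsf X^{2i-1}\mathit{own}\wedge\mathsf X^{2i}\mathit{bit})\wedge\mathsf X^{2m+2}\mathit{bit}\\
&\wedge(\neg a_1\to\mathsf X^{2m+1}\mathit{own})\wedge(a_1\to\mathsf X^{2m+1}\mathit{ask}),\\
\mathit{inc}:={}&\mathsf X^L\mathit{blk}\wedge\bigwedge_{i=1}^m\Big(\mathsf X^La_i\leftrightarrow\big(a_i\oplus\bigwedge_{l<i}a_l\big)\Big),\\
\mathit{tail}:={}&\mathit{qry}\wedge\bigwedge_{i=1}^{km}(\mathsf X^{2i-1}\mathit{ask}\wedge\mathsf X^{2i}\mathit{bit})\wedge\mathsf X^{2km+1}\mathsf G\,\mathit{end},\\
\mathit{shape}:={}&\mathit{blk}\wedge\bigwedge_{i=1}^m\neg a_i\wedge\mathsf G\big(\mathit{blk}\to\mathit{body}\wedge(\neg\mathit{last}\to\mathit{inc})\wedge(\mathit{last}\to\mathsf X^L\mathit{tail})\big).
\end{aligned}$$
The formula $\mathit{shape}$ starts the address at zero, increments it from block to block, and requires the query after the last block. Hence a play of fair configurations satisfies $\mathit{shape}$ iff its token trace is an intended word. Next, let
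$$Q^r_i:=\mathsf F(\mathit{qry}\wedge\mathsf X^{2((r-1)m+i)}\mathbf1),$$
$$A^r:=\mathsf F\Big(\mathit{blk}\wedge\mathsf X^{2m+2}\mathbf1\wedge\bigwedge_{i=1}^m(a_i\leftrightarrow Q^r_i)\Big).$$
In an intended word, $\mathit{qry}$ occurs once, after all blocks. So at the start of every block, $Q^r_i$ has the value of bit $i$ of $q^r$. Consequently, at position 0, $A^r$ has the value $w_{q^r}$.

Obtain $\widehat\theta$ from $\theta$ by substituting $Q^r_i$ for the variable $q^r_i$ and $A^r$ for $u^r$. The formula
$$\Psi:=[\![\sigma_2]\!]\Big((\mathit{fair}\ \mathsf U\ \mathit{foul})\vee(\mathsf G\,\mathit{fair}\wedge\mathit{shape}\wedge\widehat\theta)\Big)$$
has polynomial size. We evaluate it at $s_1$.

*Suppose that $\exists$ wins.* Fix any strategy of $s_2$. Let $s_1$ follow the plan of tracing an intended word, choosing the bits $w_p$ for even $p$ by a winning strategy of $\exists$, and skipping once the token reaches $\mathit{end}$. If the plan is ever interrupted, the first disjunct holds. Otherwise all configurations are fair and the trace encodes a play won by $\exists$, so the second disjunct holds. Hence $\Psi$ is true.

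*Suppose that $\exists$ has no winning strategy.* The address game is finite, so $\forall$ has one. Whenever all configurations so far are fair and their trace is a prefix of an intended word ending in $\mathit{ask}$, let $s_2$ approach $e_j$, where $j$ is the next bit prescribed by this strategy. Otherwise she skips.

By Lemma 4(2), no outcome satisfies $\mathit{fair}\ \mathsf U\ \mathit{foul}$. If an outcome satisfies $\mathsf G\,\mathit{fair}\wedge\mathit{shape}$, then its trace is an intended word. By Lemma 4(1), every bit following $\mathit{ask}$ is the one selected by $s_2$. The encoded play is therefore won by $\forall$, and $\widehat\theta$ is false. Hence $\Psi$ is false.

The reduction takes polynomial time, and Lemma 6 completes the proof. ∎
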